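# On the ribosome load under periodic rates in the $n$-dimensional ribosome flow model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ribosome flow model (RFM) describes ribosome traffic along an mRNA molecule with $n$ sites. Ofir, Kriecherbauer, Grüne and Margaliot conjectured, and Massas and Margaliot proved, that periodic transition rates never produce more protein than constant rates with the same averages. We show that constant rates can be far from optimal once the ribosomes are counted, and we determine how far. Fix a budget for the average of each rate, and ask for a fraction $1-\varepsilon$ of the maximal production with the smallest *load*, that is, the smallest peak total density on the chain. Suppose that all the rates can be modulated, with arbitrary period and amplitude. We prove that the smallest load is then the value of an explicit finite-dimensional convex program, up to an additive error bounded in terms of $\varepsilon$ alone. For equal budgets and fixed $\varepsilon$ the smallest load is $\frac{1-\varepsilon}{4\varepsilon}\ln n+O(1)$, whereas constant rates need a load proportional to $n$. For the worst budgets it is $\frac{1-\varepsilon}{\varepsilon}\ln n+O(1)$. If the elongation and exit rates never exceed $A$ times their budgets, then the load drops by at most a factor $A$. For equal budgets this factor is asymptotically attained whenever $A=o(n/\ln n)$.

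## I. Introduction

During translation, ribosomes move along the mRNA in one direction and cannot overtake each other. The standard stochastic model for such traffic is the totally asymmetric simple exclusion process (TASEP) [1]. Its mean-field version is the ribosome flow model (RFM) [2], a system of $n$ nonlinear ODEs for the densities at $n$ consecutive sites. With constant transition rates the densities converge to an equilibrium [3]. With jointly periodic rates they converge to a periodic solution [4], and the RFM is said to *entrain*.

Ref. [5] asked whether the $n$-dimensional RFM has a gain of entrainment (GOE): can periodic rates produce more protein than constant rates with the same averages? One motivation given there is that translation is expensive, so a gain would make it more efficient. Ref. [5] ruled out a gain for six families of controls and conjectured that there never is one. Ref. [6] showed that the gain vanishes to first order in the modulation. Ref. [7] proved the conjecture in full, and Ref. [8] examined which nonlinear exclusion laws preserve it.

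These results charge for the transition rates only. Translation also ties up ribosomes, which the transcripts in a cell draw from a limited pool [9]. For constant rates, the relation between production and ribosome density was studied in [10], [11]. For periodic rates, the simulations in [5, Example 4] show that an average density may lie on either side of its equilibrium value. This leaves open whether the optimality of constant rates extends to ribosome usage. How few ribosomes can sustain a given production rate, for given average transition rates?

A simple calculation indicates why periodic rates may help.

**Example 1.** Consider a site with density $x$ and outflow $u(t)x(t)$. Passing a mass $Q$ through the site, while its density is held at $m$, requires $\int u\,dt=Q/m$. Now stop the inflow, so that $\dot x=-ux$. Lowering the density from $m$ to $m\rho$ requires $\int u\,dt=\ln(1/\rho)$. Thus, if ribosomes arrive in batches of size $Q$, the site can be emptied to a density of order $1/n$ after every batch, at a relative extra effort of order $(\ln n)/Q$. $\square$

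We prove that this mechanism works in the nonlinear chain, and that no periodic control does substantially better. For every $n$ and every vector of rate budgets, Theorem 1 finds the smallest peak total density that is compatible with a fraction $1-\varepsilon$ of the maximal production, up to an additive error bounded in terms of $\varepsilon$ alone. All the rates may be modulated, and their period and amplitude are free. For equal budgets and fixed $\varepsilon$, the answer grows like $\ln n$, as opposed to $n$ for constant rates. Theorem 3 describes how much of this saving survives a bound on the amplitude. In particular, nothing is saved by modulating only the initiation rate. We are not aware of earlier bounds on this trade-off for periodic rates.

Several ingredients are borrowed. Averaging the derivatives of the densities and of their squares over a period is the method of [5]. The three-term inequality in Proposition 4 is equivalent to the one in [7, Lemma 8], where it is centered at the equilibrium. We center it at flow-weighted mean densities, which gives a separate inequality for every rate. Cumulative flows are a standard tool in traffic theory [12], and our controls are versions of the "green wave" of coordinated traffic lights [13], which is mentioned in connection with entrainment in [14]. The main new steps are a counting argument that forces the sites to be emptied deeply and often under any control with a small load (Proposition 6), and a platoon that matches this bound (Proposition 8).

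Section II recalls the model and formulates the problem. Section III states and proves the results, and Section IV discusses their scope.

## II. Preliminaries

We write $\overline y:=\frac1T\int_0^T y(t)\,dt$ for the average of a $T$-periodic function, and $y_+:=\max\{y,0\}$.

### A. The Ribosome Flow Model

The RFM with transition rates $u_0(t),\dots,u_n(t)$ is
$$
\dot x_i=u_{i-1}x_{i-1}(1-x_i)-u_ix_i(1-x_{i+1}),\qquad i=1,\dots,n. \tag{1}
$$
Here $x_i\in[0,1]$ is the density at site $i$, and $x_0:=1$, $x_{n+1}:=0$. We use this boundary convention for every vector of densities. The rate $u_0$ is the initiation rate, $u_n$ is the exit rate, and the others are elongation rates.

We need the following known facts. The cube $[0,1]^n$ is invariant, and (1) is cooperative, so it preserves the componentwise order of solutions [3]. If the rates are continuous, positive and $T$-periodic, then (1) has a unique $T$-periodic solution $\gamma$ in the cube. It takes values in $(0,1)^n$ and attracts all solutions [4]. For constant rates it is an equilibrium. The average production rate is
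$$
R_P=R_P(u):=\overline{u_n\gamma_n}.
$$

### B. Ribosome Load in the RFM

Fix positive *budgets* $\lambda_0,\dots,\lambda_n$. Let $e$ be the equilibrium and $R_C$ the production rate for the constant rates $u_i\equiv\lambda_i$. Then
$$
R_C=\lambda_ie_i(1-e_{i+1}),\qquad i=0,\dots,n. \tag{2}
$$

**Definition 1.** A control $u$ is *admissible* if its components are continuous, positive and jointly $T$-periodic for some $T>0$, and $\overline u_i\le\lambda_i$ for all $i$. Its *load* is
$$
L(u):=\max_t\sum_{i=1}^n\gamma_i(t).
$$

The load measures the number of ribosomes that must be available to the transcript. The steady-state production increases with each rate [15], so by [7] the largest production of an admissible control is $R_C$. Fix $\varepsilon\in(0,1)$ and the production target
$$
R:=(1-\varepsilon)R_C .
$$
We study
$$
L_P:=\inf\{L(u): u\text{ is admissible and }R_P(u)\ge R\}. \tag{3}
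$$
Let $L_C$ be the same infimum over constant admissible controls. For $A\ge1$, let $L_P(A)$ be the infimum in (3) under the additional constraint
$$
u_i(t)\le A\lambda_i\quad\text{for all }t\text{ and }i=1,\dots,n. \tag{4}
$$

## III. Main Results

For $m\in(0,1)^n$ and $i=0,\dots,n$, define
$$
c_i(m):=\frac1{m_i(1-m_{i+1})},\qquad s_i(m):=\frac{\lambda_i}{R}-c_i(m).
$$
At densities $m$, moving a unit mass from site $i$ to site $i+1$ takes an integrated rate $c_i(m)\ge1$. The budget allows $\lambda_i/R$, so $s_i(m)$ is the slack. Let $K$ be the infimum of all $\kappa>0$ for which some $m\in(0,1)^n$ satisfies
$$
\sum_{i=0}^n\exp\big(-\kappa s_i(m)\big)\le1. \tag{5}
$$
This is the Kraft inequality of coding theory [16, Ch. 5], with $\kappa s_i(m)$ in the role of the codeword lengths. Each $c_i$ is log-convex, so $s_i$ is concave, and $\kappa s_i(m)$ is a concave function of $(\kappa,\kappa m)$. Hence $K$ is the value of a convex program in $n+1$ variables.

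**Theorem 1.** *For every $n\ge1$, all positive budgets and every $\varepsilon\in(0,1)$,*
$$
K-1-\frac{\ln(7/\varepsilon)}{\varepsilon}\;\le\;L_P\;\le\;K+2+\frac6\varepsilon. \tag{6}
$$
*If the controls in (3) are required to satisfy $\overline u_i=\lambda_i$ for all $i$, then (6) holds with $3$ in place of $2$.*

The last assertion covers the setting of [5], [7], where the averages are prescribed exactly. Since the error terms depend neither on $n$ nor on the budgets, Theorem 1 gives sharp asymptotics for long chains.

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. In the following, $n\to\infty$ and the implied constants depend only on $\varepsilon$.*

*(I) For all budgets, $L_P\le\frac{1-\varepsilon}{\varepsilon}\ln(n+1)+2+\frac6\varepsilon$. This is optimal up to an additive constant:*
$$
\sup_{\lambda}L_P=\frac{1-\varepsilon}{\varepsilon}\ln n+O(1).
$$

*(II) If $\lambda_0=\dots=\lambda_n$, then*
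$$
L_P=\frac{1-\varepsilon}{4\varepsilon}\ln n+O(1),\qquad L_C=\Big(\frac{1-\sqrt\varepsilon}{2}+o(1)\Big)n .
$$

The next result shows what this saving costs in amplitude.

**Theorem 3.** *(I) For all $n$, $\lambda$, $\varepsilon$ and $A\ge1$, we have $L_P(A)\ge L_C/A$.*

*(II) Suppose that $\lambda_0=\dots=\lambda_n$. For every $\varepsilon\in(0,1)$ and $\delta>0$ there is a constant $C=C(\varepsilon,\delta)$ such that*
$$
L_P(A)\le(1+\delta)\frac{L_C}{A}+C\ln n\qquad\text{for all }n\ge2\text{ and }A\ge1 .
$$

Thus, for equal budgets, fixed $\varepsilon$ and large $n$, the load $L_P(A)$ is of order $n/A+\ln n$, uniformly in $A$. It is asymptotic to $L_C/A$ when $A=o(n/\ln n)$. Note also that (4) does not restrict $u_0$. Taking $A=1$ in assertion (I) therefore shows that modulating only the initiation rate, as in case (VI) of [5, Theorem 1], cannot reduce the load below $L_C$.

We turn to the proofs. Propositions 4–6 apply to arbitrary controls and provide the lower bounds. Propositions 7–9 provide the constructions.

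Fix an admissible control, and let $J_i:=u_i\gamma_i(1-\gamma_{i+1})$, $i=0,\dots,n$, be the flows along $\gamma$. Since $\dot\gamma_i=J_{i-1}-J_i$, every flow has average $R_P$. For a $T$-periodic function $y$, define the flow-weighted average
$$
\langle y\rangle_i:=\overline{J_iy}\,/R_P .
$$
The first step shows that flow out of a nearly empty site must be paid for by slack.

**Proposition 4.** *Let $u$ be admissible with $R_P\ge R$. Define $m\in(0,1)^n$ by $m_i:=\langle\gamma_i\rangle_i$. Then, for $i=0,\dots,n$, we have $\langle\gamma_{i+1}\rangle_i=m_{i+1}$ and*
$$
s_i(m)\ge\Big\langle\Big(\frac1{\gamma_i}-3c_i(m)\Big)_+\Big\rangle_i\ge0. \tag{7}
$$

*Proof.* Averaging $\frac12\frac{d}{dt}\gamma_i^2=\gamma_i(J_{i-1}-J_i)$ gives $\langle\gamma_i\rangle_{i-1}=\langle\gamma_i\rangle_i$ for $i=1,\dots,n$. Together with the boundary convention, this proves the first claim.

Fix $i$, and put $X:=\gamma_i/m_i$ and $Y:=(1-\gamma_{i+1})/(1-m_{i+1})$. Then $\langle X\rangle_i=\langle Y\rangle_i=1$ and $c_i(\gamma)=c_i(m)/(XY)$. Since $u_i=J_ic_i(\gamma)$, we have $\lambda_i/R\ge\overline u_i/R_P=\langle c_i(\gamma)\rangle_i$. Hence
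$$
s_i(m)\ge\Big\langle c_i(m)\Big(\frac1{XY}+X+Y-3\Big)\Big\rangle_i .
$$
The function being averaged is non-negative by the AM–GM inequality. It is also at least $c_i(\gamma)-3c_i(m)\ge1/\gamma_i-3c_i(m)$. $\blacksquare$

This already settles the lower bound under an amplitude constraint. Define
$$
a_{n+1}:=0,\qquad a_i:=\frac{R}{\lambda_i(1-a_{i+1})},\quad i=n,\dots,1. \tag{8}
$$
Since $R<R_C$, backward induction and (2) give $0<a_i<e_i$ for $i=1,\dots,n$.

**Proposition 5.** *If an admissible control satisfies (4) and $R_P\ge R$, then $\overline\gamma_i\ge a_i/A$ for $i=1,\dots,n$. Furthermore, $L_C=\sum_{i=1}^na_i$.*

*Proof.* By (7), $m_i\ge R/(\lambda_i(1-m_{i+1}))$, so $m_i\ge a_i$ by backward induction. By (4) and Jensen's inequality,
$$
A\lambda_i\overline\gamma_i\ge\overline{u_i\gamma_i}=R_P\Big\langle\frac1{1-\gamma_{i+1}}\Big\rangle_i\ge\frac{R}{1-m_{i+1}}\ge\lambda_ia_i .
$$
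Constant admissible controls satisfy (4) with $A=1$, so $L_C\ge\sum a_i$. Conversely, the constant rates $u_0=R/(1-a_1)<\lambda_0$ and $u_i=\lambda_i$, $i\ge1$, have equilibrium $a$ and production $R$. $\blacksquare$

Assertion (I) of Theorem 3 follows, even with the peak total density replaced by its time average.

The next result is the core of the lower bound. It assigns to an arbitrary periodic solution an effective batch size $Q$ and effective residual densities $r_i$, and shows that the logarithmic effort in Example 1 cannot be avoided.

**Proposition 6.** *For every admissible control with load $L$ there are $Q>0$ and $r_1,\dots,r_n>0$ such that*
$$
Q+\frac12\sum_{i=1}^nr_i\le L+\frac23, \tag{9}
$$
*and, for all $b\ge3$ and $i=1,\dots,n$,*
$$
Q\,\Big\langle\Big(\frac1{\gamma_i}-b\Big)_+\Big\rangle_i\ge\ln\frac1{br_i}-1. \tag{10}
$$

*Proof.* Choose primitives $N_i$ of $J_i$, $i=0,\dots,n$, such that $N_{i-1}-N_i=\gamma_i$. They are strictly increasing, and $N_i(t)-R_Pt$ is bounded.

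Let $t_0:=0$. Let $t_{k+1}$ be the first time $t$ at which $N_i(t)\ge N_i(t_k)+\frac13$ for *all* $i\in\{0,\dots,n\}$, and let $j_k$ be an index for which equality holds at $t_{k+1}$. We use the times $t_1,\dots,t_q$ and let $q\to\infty$. In this proof, $O(1)$ denotes a quantity that is bounded in $q$. Note that $R_Pt_q\ge q/3+O(1)$.

We first bound the effort spent just before a sampling time. For $t\le t_k$,
$$
\gamma_i(t)\le N_{i-1}(t_k)-N_i(t)=\gamma_i(t_k)+N_i(t_k)-N_i(t).
$$
Substituting $y=N_i(t_k)-N_i(t)$ gives
$$
\int_{t_{k-1}}^{t_k}\Big(\frac1{\gamma_i}-b\Big)_+dN_i\ge\int_0^{1/3}\Big(\frac1{\gamma_i(t_k)+y}-b\Big)_+dy\ge\ln\frac1{b\gamma_i(t_k)}-1. \tag{11}
$$
The last inequality is trivial if $\gamma_i(t_k)\ge1/b$. Otherwise it follows by integrating up to $y=1/b-\gamma_i(t_k)\le\frac13$.

Next we select, for each site, many sampling times at which the densities are small in total. Put
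$$
\sigma_{ik}:=\mathbf 1[i>j_k]-\mathbf 1[i>j_{k-1}],\qquad\chi_k:=\mathbf 1[j_k<j_{k-1}],\qquad p:=\sum_{k=1}^q\chi_k .
$$
Since $N_j=N_n+\sum_{i>j}\gamma_i$, the definition of $j_k$ yields
$$
N_{j_k}(t_{k+1})-N_{j_{k-1}}(t_k)=\frac13+\sum_{i=1}^n\sigma_{ik}\gamma_i(t_k). \tag{12}
$$
If $\chi_k=1$ then $\sigma_{ik}\in\{0,1\}$, and if $\chi_k=0$ then $\sigma_{ik}\in\{-1,0\}$. Thus $k\mapsto\chi_k-\sigma_{ik}$ is the indicator function of a set $E_i\subseteq\{1,\dots,q\}$. The sum $\sum_k\sigma_{ik}$ telescopes, so $|E_i|$ differs from $p$ by at most one.

Sum (12) over $k=1,\dots,q$. The left-hand side telescopes to $N_{j_q}(t_q)-N_{j_0}(0)=R_Pt_q+O(1)$. Writing $\sigma_{ik}=\chi_k-\mathbf 1[k\in E_i]$ and using $\sum_i\gamma_i(t_k)\le L$, we obtain
$$
R_Pt_q+\sum_{i=1}^n\sum_{k\in E_i}\gamma_i(t_k)\le\frac q3+pL+O(1). \tag{13}
$$
If $p\ge q/2$, set $\nu:=p$ and keep the sets $E_i$. If $p<q/2$, set $\nu:=q$ and replace every $E_i$ by $\{1,\dots,q\}$. In the second case, (13) gives $R_Pt_q\le q/3+qL/2+O(1)$, and the new double sum is at most $qL$. In both cases $q/2\le\nu\le q$, $|E_i|=\nu+O(1)$, and
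$$
R_Pt_q+\frac12\sum_{i=1}^n\sum_{k\in E_i}\gamma_i(t_k)\le\nu\Big(L+\frac23\Big)+O(1). \tag{14}
$$

Let $r_{i,q}$ be the mean of $\gamma_i(t_k)$ over $k\in E_i$. Along a subsequence, $R_Pt_q/\nu\to Q\ge\frac13$ and $r_{i,q}\to r_i\ge\min_t\gamma_i(t)>0$ for all $i$. Dividing (14) by $\nu$ gives (9). Summing (11) over $k\in E_i$ and using the concavity of the logarithm gives
$$
\int_0^{t_q}\Big(\frac1{\gamma_i}-b\Big)_+dN_i\ge|E_i|\Big(\ln\frac1{br_{i,q}}-1\Big).
$$
By periodicity, the left-hand side is $R_Pt_q\langle(1/\gamma_i-b)_+\rangle_i+O(1)$. Dividing by $\nu$ and passing to the limit proves (10). $\blacksquare$

For the upper bounds we prescribe the cumulative flows and read off the rates.

**Definition 2.** A *schedule* with period $T$ and batch size $Q$ consists of non-decreasing Lipschitz functions $N_0,\dots,N_n$ on $\mathbb R$ such that $N_i(t+T)=N_i(t)+Q$ and $x_i:=N_{i-1}-N_i\in(0,1)$. Its *rates* are $v_i:=c_i(x)\dot N_i$, and its *load* is $\max_t\sum_ix_i(t)$.

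**Proposition 7.** *Suppose that a schedule satisfies $\overline v_i<\lambda_i$ for all $i$. Then there is an admissible $T$-periodic control with $R_P>Q/T$ whose load is at most that of the schedule. If also $\operatorname{ess\,sup}v_i<A\lambda_i$ for $i\ge1$, then the control can be chosen to satisfy (4).*

*Proof.* Let $\omega$ be a smooth probability density supported in $[-\eta,\eta]$. Put
$$
N_i^\eta(t):=(\omega*N_i)(t)+\eta t,\qquad x^\eta:=\omega*x,\qquad u_i:=c_i(x^\eta)\dot N_i^\eta .
$$
These rates are smooth, positive and $T$-periodic, and $x^\eta$ solves (1). Hence $\gamma=x^\eta$ and $R_P=Q/T+\eta$. Convolution does not increase the load.

The function $x$ is Lipschitz and stays in a compact subset of $(0,1)^n$. So, as $\eta\to0$, we have $c_i(x^\eta(t))-c_i(x(t'))\to0$ uniformly over $|t-t'|\le\eta$. It follows that $u_i-\omega*v_i\to0$ uniformly, and the claims hold for small $\eta$. $\blacksquare$

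The next schedule sends a single platoon of mass $Q$ through the chain. Its front fills site $i$ up to $m_i$, and its tail empties the site down to $m_i\rho_i$. The tail has a Gaussian shape, which keeps the extra effort due to the neighboring sites bounded however small $\rho_i$ is.

**Proposition 8.** *Let $m\in(0,1)^n$ and $Q\ge2$. Let $\rho_1,\dots,\rho_n\in(0,1)$ satisfy $\rho_{i+1}\le2\rho_i$. For every $T>0$ there is a schedule with period $T$, batch size $Q$ and load at most $Q+\sum_i\rho_i$, such that*
$$
T\overline v_0\le Qc_0(m),\qquad T\overline v_i<(Q+6)c_i(m)+\ln\frac1{\rho_i},\quad i=1,\dots,n. \tag{15}
$$

*Proof.* The quantity $T\overline v_i=\int_0^Tc_i(x)\,dN_i$ is unchanged when time is rescaled, so it is enough to treat one value of $T$. Put
$$
w_i:=m_i(1-\rho_i),\qquad W_i:=w_1+\dots+w_i,\qquad W_0:=0,\qquad T:=Q+W_n .
$$
Let $\phi(\xi):=\exp(-(\xi_+)^2)$, with $\phi(\infty):=0$. The function
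$$
D(\tau):=\sum_{j=1}^nw_j\big(1-\phi(\tau-j)\big)
$$
is an increasing bijection from $[1,\infty]$ onto $[0,W_n]$. For $t\in[0,T]$, let $\tau(t):=D^{-1}((t-Q)_+)$, and define the amounts added to and removed from site $i$ by
$$
f_i(t):=\min\{t,W_i\}-\min\{t,W_{i-1}\},\qquad g_i(t):=w_i\big(1-\phi(\tau(t)-i)\big).
$$
The $g_i$ are non-decreasing and sum to $(t-Q)_+$, so they are Lipschitz. Set
$$
x_i:=m_i\rho_i+f_i-g_i,\qquad N_0(t):=\min\{t,Q\},\qquad N_i:=N_0-\sum_{j=1}^ix_j .
$$

We check that this defines a schedule. The function $g_i$ vanishes up to the time $\theta_i:=Q+D(i)$, which increases with $i$. Since $W_i-D(i)\le\sum_{l\ge0}\phi(l)<2\le Q$, we have $\theta_i>W_i$. Thus site $i$ reaches $m_i$ before it starts to empty, and $m_i\rho_i\le x_i\le m_i$ throughout. Moreover,
$$
N_i(t)=(t-W_i)_+-\sum_{j>i}g_j(t)+\text{const}.
$$
So $N_i$ is constant on $[0,W_i]$ and non-decreasing afterwards, and
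$$
dN_i=\sum_{j\le i}dg_j\quad\text{on }[\theta_i,T]. \tag{16}
$$
Since $x(T)=x(0)$, every $N_i$ increases by $Q$ over $[0,T]$, and we extend it by $N_i(t+T)=N_i(t)+Q$. The total density is
$$
\sum_im_i\rho_i+\min\{t,W_n\}-(t-Q)_+\le Q+\sum_i\rho_i .
$$

It remains to prove (15). The bound for $i=0$ follows from $x_1\le m_1$. Fix $i\ge1$ and write $c:=c_i(m)$. On $[W_i,\theta_i]$ we have $x_i=m_i$ and $x_{i+1}\le m_{i+1}$. Hence the interval $[0,\theta_i]$ contributes at most $Qc$ to $\int c_i(x)\,dN_i$.

On $(\theta_i,T)$ we use the variable $\xi:=\tau-i\in(0,\infty)$. There
$$
x_i=m_iy(\xi),\qquad y(\xi):=\rho_i+(1-\rho_i)\phi(\xi)\ge\phi(\xi),\qquad0\le-\frac{y'}{y}\le2\xi .
$$
Also $x_{i+1}\le2\rho_i+\phi(\xi-1)$ and $1/(1-x_{i+1})\le c$, so
$$
\frac1{1-x_{i+1}}=1+\frac{x_{i+1}}{1-x_{i+1}}\le1+c\big(2\rho_i+\phi(\xi-1)\big).
$$
The term $j=i$ in (16) therefore contributes
$$
\int_0^\infty\frac{-y'}{y}\,\frac{d\xi}{1-x_{i+1}}\le\ln\frac1{\rho_i}+c\Big(2\rho_i\ln\frac1{\rho_i}+\int_0^\infty2\xi\,\phi(\xi-1)\,d\xi\Big)<\ln\frac1{\rho_i}+5c,
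$$
because $2\rho_i\ln(1/\rho_i)<1$ and the last integral equals $2+\sqrt\pi$.

For the terms $j=i-l$ with $l\ge1$, use $c_i(x)\le c/\phi(\xi)$ and $dg_j\le|\phi'(\xi+l)|\,d\xi$. Together these terms contribute at most
$$
c\sum_{l\ge1}\int_0^\infty2(\xi+l)\exp(-2l\xi-l^2)\,d\xi=c\sum_{l\ge1}\Big(1+\frac1{2l^2}\Big)\exp(-l^2)<c .
$$
Adding the three contributions gives (15). $\blacksquare$

The last auxiliary result disposes of unused budget.

**Proposition 9.** *Let $u$ be admissible and $\eta>0$. There is an admissible control $\tilde u$, whose averages are exactly $\lambda_0,\dots,\lambda_n$, such that $R_P(\tilde u)\ge R_P(u)-\eta$ and $L(\tilde u)\le L(u)+1+\eta$.*

*Proof.* Let $u$ have period $T$ and periodic solution $\gamma$. For a large integer $q$, put $T_q:=qT+\sqrt q$. Apply $u$ on $[0,qT]$. The unused integral of rate $i$ is
$$
U_i:=\lambda_iT_q-qT\overline u_i\ge\lambda_i\sqrt q .
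$$
Spend it during $[qT,T_q]$ in constant pulses, with only one rate non-zero at a time. Begin with a pulse of rate $0$ with integral $U_0$. Then, in rounds $j=n,n-1,\dots,1$, apply pulses of the rates $j,j+1,\dots,n$ in this order. Rate $i\ge1$ is used $i$ times, each time with integral $U_i/i$.

Suppose that a pulse of rate $i\ge1$, of height $h$, starts with $x_{i+1}\le\delta$. During the pulse $x_i+x_{i+1}\le1+\delta$, so $\dot x_i\le-h\,((x_i-\delta)_+)^2$. The pulse therefore ends with $x_i\le\delta+i/U_i$. By induction, after round $j$ the densities $x_j,\dots,x_n$ are $o(1)$ as $q\to\infty$, uniformly in the initial state. So for large $q$, every solution satisfies $x(T_q)\le\gamma(0)/2$.

By cooperativity, a solution with $x(0)\le\gamma(0)$ stays below $\gamma$ on $[0,qT]$. On this interval its total density is at most $L(u)$, and its total inflow $\int u_0(1-x_1)\,dt$ is at least $qTR_P(u)$. Afterwards only the first pulse adds mass, and it adds at most $1$.

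Fix $q$ so large that also $qTR_P(u)/T_q>R_P(u)-\eta$. Extend the control $T_q$-periodically, mollify it, and take a convex combination with the constant control $\lambda$. This gives continuous positive controls $\tilde u$ with averages $\lambda_i$ that approximate it arbitrarily well in $L^1$. By Grönwall's inequality the solutions converge on $[0,T_q]$, uniformly in time and in the initial state. For a close enough approximation, the periodic solution thus satisfies $\tilde\gamma(0)=\tilde\gamma(T_q)\le\gamma(0)$, and it obeys the bounds of the previous paragraph up to an arbitrarily small error. Its average inflow equals $R_P(\tilde u)$, which completes the proof. $\blacksquare$

*Proof of Theorem 1.* By (2),
$$
s_i(e)=\varepsilon\frac{\lambda_i}{R}=\frac{\varepsilon}{1-\varepsilon}\,c_i(e)>0, \tag{17}
$$
so $K$ is finite. Given $m\in(0,1)^n$ and $\kappa,z>0$, put $\kappa':=\kappa+z/\varepsilon$ and $m':=(\kappa m+(z/\varepsilon)e)/\kappa'$. The concavity of $s_i$ and (17) give
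$$
\kappa's_i(m')\ge\kappa s_i(m)+z\frac{\lambda_i}{R}. \tag{18}
$$

To prove the lower bound, let $u$ be admissible with $R_P\ge R$ and load $L$. Take $m$ from Proposition 4, and $Q,r_i$ from Proposition 6. Combining (7) with (10) for $b=3c_i(m)$, and using $\ln3>1$, gives
$$
Qs_i(m)\ge\ln\frac1{9c_i(m)r_i},\qquad i=1,\dots,n .
$$
Since also $s_0(m)\ge0$,
$$
S:=\sum_{i=0}^n\frac{\exp(-Qs_i(m))}{c_i(m)}\le1+9\sum_{i=1}^nr_i .
$$
By (9), this implies that $Q+S/18\le L+1$. Choose
$$
z:=\frac{\varepsilon S}{18}+\ln\frac7\varepsilon .
$$
Then $z>1$, and $\ln S\le\varepsilon S/18-1+\ln(18/\varepsilon)\le z$. By (7), $\lambda_i/R\ge c_i(m)\ge1$, and $\exp(-zc)\le\exp(-z)/c$ for all $c\ge1$. Applying (18) with $\kappa=Q$ now gives
$$
\sum_{i=0}^n\exp(-\kappa's_i(m'))\le\sum_{i=0}^n\exp\big(-Qs_i(m)-zc_i(m)\big)\le S\exp(-z)\le1 .
$$
Hence
$$
K\le\kappa'=Q+\frac S{18}+\frac{\ln(7/\varepsilon)}\varepsilon\le L+1+\frac{\ln(7/\varepsilon)}\varepsilon .
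$$

To prove the upper bound, let $(\kappa,m)$ satisfy (5). Then $s_i(m)>0$ for all $i$. Define
$$
\rho_i:=\max_{i\le j\le n}2^{\,i-j}\exp(-\kappa s_j(m)),\qquad i=1,\dots,n .
$$
These numbers lie in $(0,1)$ and satisfy $\rho_{i+1}\le2\rho_i$ and $\ln(1/\rho_i)\le\kappa s_i(m)$. Bounding each maximum by a sum and using (5) gives $\sum_i\rho_i\le2$.

Apply (18) with $z=6$, and put $Q:=\kappa'=\kappa+6/\varepsilon$. Then $s_i(m')>0$, that is, $\lambda_i/R>c_i(m')$. Using (18) again,
$$
\frac{Q\lambda_i}{R}=Qc_i(m')+Qs_i(m')\ge(Q+6)c_i(m')+\kappa s_i(m).
$$
Consequently, the schedule of Proposition 8 with data $m',Q,\rho$ and period $T=Q/R$ satisfies $\overline v_i<\lambda_i$ for all $i$. Proposition 7 turns it into an admissible control with $R_P>R$ and load at most $\kappa+2+6/\varepsilon$. Taking the infimum over $\kappa$ proves (6). Since the inequality $R_P>R$ is strict, Proposition 9 gives the assertion on exact averages. $\blacksquare$

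*Proof of Corollary 2.* (I) By (17), $s_i(e)\ge\varepsilon/(1-\varepsilon)$. Taking $m=e$ in (5) gives $K\le\frac{1-\varepsilon}\varepsilon\ln(n+1)$, and the upper bound follows from Theorem 1.

For the converse, fix a small $\eta>0$. For $i=1,\dots,n$, let $e_i:=1-\eta$ if $i$ is odd and $e_i:=\eta$ if $i$ is even. The budgets $\lambda_i:=c_i(e)$ have equilibrium $e$ and $R_C=1$. For every odd $i$ and every $m$,
$$
s_i(m)\le\frac1{(1-\eta)^2(1-\varepsilon)}-1=:s .
$$
There are at least $n/2$ odd indices, so (5) implies that $\kappa s\ge\ln(n/2)$. Letting $\eta\to0$ gives $\sup_\lambda K\ge\frac{1-\varepsilon}\varepsilon\ln(n/2)$. Now apply Theorem 1.

(II) By rescaling time we may assume that $\lambda_i=1$. For every $m$,
$$
\prod_{i=0}^nc_i(m)=\prod_{i=1}^n\frac1{m_i(1-m_i)}\ge4^n. \tag{19}
$$
Taking $m=e$ gives $1/R_C\ge4^{n/(n+1)}$. Since $e_0=1$ and $e_{n+1}=0$, some $i$ satisfies $e_i\ge\frac12>e_{i+1}$, so $R_C\ge\frac14$ by (2). Thus
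$$
R\ge\frac{1-\varepsilon}4,\qquad\frac1R=\frac4{1-\varepsilon}+O(1/n). \tag{20}
$$
By (19) and the AM–GM inequality, the mean of $s_0(m),\dots,s_n(m)$ is at most $1/R-4^{n/(n+1)}$. Applying Jensen's inequality to (5) gives the first inequality in
$$
\frac{\ln(n+1)}{1/R-4^{n/(n+1)}}\le K\le\frac{\ln(n+1)}{1/R-4}. \tag{21}
$$
The second holds whenever $R<\frac14$, by taking all $m_i=\frac12$. By (20), both denominators equal $4\varepsilon/(1-\varepsilon)+O(1/n)$. The formula for $L_P$ now follows from Theorem 1.

By (8), $a_{n+1-k}$ is the $k$th iterate of the map $y\mapsto R/(1-y)$, started at $0$. For $R<\frac14$ these iterates increase with $R$, and they increase with $k$ to the limit $(1-\sqrt{1-4R})/2$. Together with (20) and Proposition 5, this gives $L_C/n\to(1-\sqrt\varepsilon)/2$. $\blacksquare$

**Remark 1.** The order of the error term on the left-hand side of (6) cannot be improved. Take equal budgets and $n=\lceil1/\varepsilon\rceil$, and let $\varepsilon\to0$. Then $L_P\le n$, while the first inequality in (21) shows that $K$ is at least a constant multiple of $\varepsilon^{-1}\ln(1/\varepsilon)$.

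**Example 2.** Let $n=1000$, $\lambda_i=1$ and $\varepsilon=\frac12$. Then $1/R\ge2\cdot4^{1000/1001}>7.98$, so (21) gives $K<1.8$ and Theorem 1 gives $L_P<16$. On the other hand, $a_i\ge R\ge\frac18$ for all $i$, so $L_C\ge125$. $\square$

*Proof of Theorem 3.* Assertion (I) follows from Proposition 5. For assertion (II) we may assume that $\lambda_i=1$. We use a train of equally spaced platoons.

Put $\beta_0:=(1-\sqrt\varepsilon)/2$, so that $\beta_0(1-\beta_0)=(1-\varepsilon)/4$. Choose $\beta$ with $\beta_0<\beta<\min\{\frac12,(1+\delta)\beta_0\}$. Then choose $\alpha>0$ so small that
$$
R':=\frac{\exp(-2\alpha)\,\beta(1-\beta)}{1+\alpha}>\frac{1-\varepsilon}4 .
$$
Define
$$
B:=\alpha^{-2}\ln n,\qquad H:=(1+\alpha)B,\qquad V:=A(1-\beta)\exp(-2\alpha).
$$
Let $\psi$ be the $AH$-periodic function that equals $\beta\exp(-\alpha(\xi-B)_+)$ on $[0,H)$ and vanishes on $[H,AH)$. Its left limit at $H$ is $\beta/n$. Let $\Psi$ be a primitive of $\psi$, and put
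$$
N_i(t):=\Psi(Vt-i)-\frac{i\beta}n,\qquad\text{so that}\qquad x_i(t)=\frac\beta n+\int_{Vt-i}^{Vt-i+1}\psi(\xi)\,d\xi. \tag{22}
$$
Since $\beta/n\le x_i\le\beta+\beta/n<1$, this is a schedule with period $AH/V$.

For $\xi\le\xi'\le\xi+1$ we claim that
$$
\psi(\xi)\le\exp(\alpha)\big(\psi(\xi')+\beta/n\big).
$$
It is enough to consider $\xi\in[0,H)$. If $\xi'<H$ then $\psi(\xi)\le\exp(\alpha)\psi(\xi')$. Otherwise $\xi\ge H-1$, and $\psi(\xi)\le\exp(\alpha)\beta/n$. This proves the claim.

Integrating over $\xi'$ gives $\dot N_i\le V\exp(\alpha)x_i$, and this bound also holds for $i=0$, where $x_0=1$. For large $n$ we conclude that
$$
v_i\le\frac{V\exp(\alpha)}{1-\beta-\beta/n}<A .
$$
Each $v_i$ vanishes outside a fraction $1/A$ of the period, so $\overline v_i<1$. The average flow is at least $V\beta B/(AH)=R'$, which exceeds $R$ for large $n$ by (20). The total density is
$$
\beta+\int_{Vt-n}^{Vt}\psi(\xi)\,d\xi\le\beta+\Big(\frac n{AH}+1\Big)\beta H=\frac{\beta n}A+\beta(1+H).
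$$
By Corollary 2, $\beta n\le(1+\delta)L_C$ for large $n$. All the thresholds on $n$ depend only on $\varepsilon$ and $\delta$. Proposition 7 therefore proves the assertion for $n\ge n_0(\varepsilon,\delta)$. The remaining values of $n$ are covered by enlarging $C$, since $L_P(A)\le L_C\le n$. $\blacksquare$

When the number of ribosomes is conserved, the saving becomes a GOE in the sense of [5].

**Example 3.** The RFM on a ring [17] is (1) with indices taken modulo $n$. For large $n$, choose $A=n/H$ in the last proof. Then the formula for $x_i$ in (22) is $n$-periodic in $i$, so it defines a solution on the ring, with total density $M\le\beta(1+H)=O(\ln n)$. The bounds on the rates are unchanged. After smoothing as in Proposition 7, the rates are positive time shifts of a single function with average at most $1$, and the average flow is at least $R'$.

Constant rates with the same average and the same total density have the equilibrium $x_i=M/n$, whose flow is at most $M/n$. Thus on the ring periodic rates can raise the flow by a factor of order $n/\ln n$, and the theorem of [7] does not extend to it even up to a constant factor. $\square$

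## IV. Discussion

Constant rates maximize production in the RFM, but on a long chain they can be a very wasteful way to produce slightly less. For equal budgets, giving up any fixed fraction of the output lets periodic rates reduce the load from linear to logarithmic in $n$. Theorem 1 shows that, for arbitrary budgets, a single moving platoon is optimal up to an additive term that depends only on this fraction.

Condition (5) has a direct interpretation. While a batch of size $\kappa$ passes site $i$, an amount $\kappa s_i$ of integrated rate is left over. Spending it empties the site by a factor of about $\exp(-\kappa s_i)$, and (5) asks that the remainders add up to at most one.

The saving requires strong control. The elongation rates must be modulated, and by Theorem 3 a logarithmic load on a chain with equal budgets requires peak rates of order at least $n/\ln n$ times the budget. The results describe the limits of periodic control in the model. They do not suggest that cells operate in this regime.

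Some questions remain open. For equal budgets and $A$ of order $n/\ln n$, we know $L_P(A)$ only up to a constant factor. Our lower bounds hold for every period, but the constructions choose their own, and it would be useful to have the analogue of Theorem 1 for a period imposed by an external clock. Finally, the platoon leaves behind densities far below one particle per site. We have not analyzed the corresponding problem for TASEP, where such densities are probabilities of leaving a particle behind.
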